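# Sparse Hopfield networks as universal local decoders, with a barrier for worst-case update orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield networks can decode expander codes, whose decoder is already a descent on an energy. Most decoders are not of this kind, which raises the question of what other codes a Hopfield network can decode. We answer it for bounded-degree networks that remove worst-case errors at a geometric rate under random asynchronous updates. The network may repeat each code bit a constant number of times and add an arbitrarily small fraction of hidden neurons. Such networks can correct every error fraction below $\delta$ if and only if, for each such fraction, the code has a bounded-degree parallel rule that halves the expected number of errors. The rule is otherwise arbitrary. The network has symmetric pairwise weights and no self-connections, and errors may also fall on its hidden neurons. The conversion costs a large constant factor in information rate and an arbitrarily small loss in radius.

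We also prove that the equivalence fails if recall must succeed for every update order. There is an absolute $c>0$ such that no pairwise threshold network without self-connections can guarantee a radius of $(1/4-c)N$ for more than a bounded number of memories, where $N$ is the number of neurons. Local decoders reach every fraction below $1/4$ with exponentially many codewords.

## 1 Introduction

An associative memory is an error-correcting code that must act as its own decoder. In a Hopfield network [1] the decoder is very restricted. Each neuron thresholds a weighted sum of the others, all influences are reciprocal, and there is no clock or protected workspace. A neuron cannot even consult its own state when it updates.

Chaudhuri and Fiete [2] showed that these restrictions still allow exponentially many memories with basins of linear radius. Their construction rests on the greedy bit-flip decoder of expander codes [3]. They expected that message-passing decoders would generally have no counterpart in Hopfield dynamics, and they asked when a code can be mapped to a network that decodes it.

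We characterize these codes for sparse networks with geometrically fast recall, allowing a constant-factor increase in size. The only requirement is that some local rule reduces worst-case errors. The rule need not be greedy or symmetric, and need not come with an energy function. The network corrects essentially the same fraction of errors as the rule.

The proof uses the randomness of the update order. Our second result shows that no construction achieves the same for all orders. The obstruction applies to dense and asymmetric pairwise networks as well, and it disappears with third-order interactions.

## 2 Results

A Hopfield network has states $s\in\{0,1\}^N$ and energy

$$E(s)=-\sum_{i<j}W_{ij}s_is_j-\sum_i\theta_is_i .$$

At each step, a uniformly random neuron takes whichever value gives lower energy, with a fair coin breaking ties. A *sweep* is $N$ steps, and $s(t)$ is the state after $t$ sweeps. A state is *stable* if every neuron strictly prefers its current value. A family of networks is *sparse* if its degrees are bounded and its weights and biases are bounded integers.

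We consider families of codes $\mathcal C\subseteq\{0,1\}^n$, not necessarily linear, for large $n$. Hamming distance is $d$. "Constant" and "bounded" mean independent of $n$ and of the codeword. Proofs are in the Supplementary Information (SI).

### 2.1 The codes that sparse networks can decode

A possibly randomized map between binary strings is *local* if the distribution of each output bit depends on boundedly many input bits, and each input bit is used by boundedly many outputs.

**Definition 1.** A *local decoder of radius $\beta$* is a local map $\mathrm{Dec}:\{0,1\}^n\to\{0,1\}^n$ such that

$$\mathbb E\,d(\mathrm{Dec}(y),x)\le \tfrac12 d(y,x)\qquad\text{whenever }x\in\mathcal C,\ d(y,x)\le\beta n .$$

Any fixed number of rounds of message passing on a bounded-degree graph qualifies, provided it halves worst-case errors. The decoder may use a clock and cleanly initialized messages.

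**Definition 2.** A family of networks *stores $\mathcal C$ with hidden fraction $\epsilon$* if the following holds. There are $n$ blocks of a constant number $b$ of neurons, and at most $\epsilon N$ further neurons, called hidden. For each $x\in\mathcal C$ there is a stable state $\hat x$ in which block $i$ repeats $x_i$ and the hidden neurons equal $h(x)$, where $h$ is a deterministic local map.

The family *recalls from radius $\beta$* if there are constants $K,c>0$ such that

$$\mathbb E\,d(s(t),\hat x)\le K\,(e^{-ct}+e^{-cN})\,d(s(0),\hat x) \tag{1}$$

for all $t$, all $x\in\mathcal C$ and all initial states with $d(s(0),\hat x)\le\beta N$.

Errors may be placed anywhere, and no neuron is clamped. By Markov's inequality, (1) gives exact recall in $O(\log N)$ sweeps with probability tending to one.

**Theorem 1.** *For a family of codes $\mathcal C$ and $0<\delta\le1/2$, the following are equivalent.*

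*(a) For every $0<\beta<\delta$, $\mathcal C$ has a local decoder of radius $\beta$.*

*(b) For every $0<\beta<\delta$ and $\epsilon>0$, some sparse family of Hopfield networks stores $\mathcal C$ with hidden fraction $\epsilon$ and recalls from radius $\beta$.*

### 2.2 From a decoder to an energy function

It is not enough to wire up the decoder and feed its output back. With symmetric weights, each part of the circuit pushes on the variables it reads.

We instead extend the decoder to a flow on $[0,1]^n$, and assign to each point the approximate length of the path the flow takes from it. This potential is a sum of local terms. Within the decoding radius it is close to the distance from the codeword, and it has no other local minimum (SI S2). A quadratic form together with one layer of hidden threshold neurons reproduces its gradient (SI S3).

### 2.3 Holding the cue while the hidden neurons recover

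Since the hidden neurons are few, an adversary can set all of them to support a wrong codeword. The blocks must retain the cue until this has been undone. Blocks that settle by majority vote are unsuitable, because they can double the number of errors.

We connect each block all-to-all and stagger its thresholds. In every state, the number of its neurons that want to turn on then matches the number that want to turn off, up to one. Under random updates, the block's mean activity drifts by at most $1/b$ per sweep, whichever neurons were corrupted (SI S4). The hidden neurons therefore recover before the block means have moved appreciably. After that, the energy is too low for the state to leave the correct basin (SI S5).

### 2.4 Consequences

For linear codes and the networks considered here, the expansion requirement argued heuristically in [2] is necessary (SI S6).

**Corollary 1.** *Suppose a family of linear codes satisfies the conditions of Theorem 1, and let $\beta<\delta$. Then there are binary matrices $H$ with bounded row and column weights, and a constant $c>0$, such that $Hx=0$ for all $x\in\mathcal C$ and $|He|\ge c|e|$ whenever $|e|\le\beta n$. Products are modulo 2, and $|\cdot|$ is Hamming weight.*

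In the other direction, standard distance amplification [4, 5] gives local decoders up to the Plotkin limit of $1/4$ [6] (SI S7).

**Corollary 2.** *For every $\beta<1/4$, some family of codes of positive rate has a local decoder of radius $\beta$, and is stored by sparse Hopfield networks that recall from radius $\beta$.*

### 2.5 A barrier for worst-case update orders

Equation (1) allows an exponentially small probability of failure. Near the Plotkin limit, no choice of weights removes it. Here a *threshold network* updates neuron $i$ according to the sign of $\sum_{j\ne i}W_{ij}s_j+\theta_i$. The weights are arbitrary reals and need not be symmetric.

**Theorem 2.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $\mathcal M$ be a set of at least $M_0$ stable states of a threshold network on $N$ neurons. Then there are distinct $x,x'\in\mathcal M$ and an initial state within $(1/4-c)N$ of $x$ from which, with probability at least $2^{-N}$, the dynamics comes within $(1/4-c)N$ of $x'$ during the first sweep.*

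*In particular, the network cannot recover every state of $\mathcal M$ from every pattern of at most $(1/4-c)N$ errors under every order that updates each neuron infinitely often.*

The proof (SI S8) examines states midway between two memories. To avoid crossings, the inputs to the neurons on which the memories differ must nearly vanish at such states. With many memories, this forces the suitably normalized weight matrix to vanish.

The restriction to pairwise weights is essential. Index $N=2^k-1$ spins $y_i=\pm1$ by the nonzero vectors of $\mathbb F_2^k$, and use the energy $-\sum y_iy_jy_l$, summed over triples with $i+j+l=0$. The $N+1$ characters of $\mathbb F_2^k$ are stable. Each spin lies in $(N-1)/2$ otherwise disjoint triples, so with fewer than $(N-1)/4$ errors every update is correct. This is classical majority-logic decoding [7].

## 3 Discussion

Codes were related to neural and spin energies by Bruck and Blaum [8] and by Sourlas [9]. Komlós and Paturi [10] proved worst-case basins of linear radius for Hebbian networks with random patterns. Structured networks with superpolynomial capacity appear in [11, 12], and exponential capacity in a two-layer dense associative memory is studied in [13]. The closest work is [2], which converts one particular decoder. Theorem 1 converts every local decoder, preserves its radius, and has a converse.

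Symmetric networks can also simulate general convergent computations [14, 15]. Those simulations start from a prepared state. A memory must recover when its own machinery is corrupted, and must write the answer over its input. Theorem 2 shows that this distinction limits what can be simulated.

Several of our tools are borrowed. The potential adapts Massera's converse Lyapunov construction [16], with estimates uniform in the dimension. Staggered thresholds are familiar from models of neural integrators [17, 18]. The hidden layer uses standard ridge-function approximation [19]. The normalization in Theorem 2 is a factorization argument of Grothendieck type [20].

The results have limits. The block size in Theorem 1 is very large, so the information rate is small, and spurious states may exist outside the guaranteed basins. The theorem does not cover dense or slow networks, or the thresholds of belief propagation under random noise. We have not computed the constant in Theorem 2. The exact radius attainable under every update order remains open.

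# Supplementary Information

S1–S5 prove that (a) implies (b) in Theorem 1. S6 proves the converse and Corollary 1, S7 proves Corollary 2, and S8 proves Theorem 2.

## S1 Conventions

Fix $\epsilon>0$, numbers $\beta<\delta_1<\delta_2<\delta$, and a local decoder of radius $\delta_2$. Put $\eta=(\delta_1-\beta)/20\le1/40$. For a codeword $x$, define

$$r(m)=\|m-x\|_1,\qquad \mathcal B=\{m\in[0,1]^n:\ r(m)\le\delta_1n\}.$$

The function $r$ is affine on the cube. The network we construct does not depend on $x$.

A polynomial is *local* if its nonconstant monomials have bounded degrees and coefficients, and each variable occurs in boundedly many of them. The letters $C$ and $c$ denote positive constants that may change from line to line.

## S2 A local potential for an arbitrary local decoder

**Claim 1.** *There are a local polynomial $\Phi$ and a map $Q:[0,1]^n\to[0,1]^n$ such that, for every codeword and every $m\in\mathcal B$, the vector $v=Q(m)-m$ satisfies*

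$$|\Phi(m)-r(m)|\le3\eta\, r(m),\qquad \|v\|_1\le2r(m),\qquad \nabla\Phi(m)\cdot v\le-\tfrac12r(m).$$

*Proof.* Let $Y$ have independent bits with means $m_i$, and set $P_i(m)=\Pr[\mathrm{Dec}(Y)_i=1]$. Let $Z=d(Y,x)$, which has mean $r=r(m)$. Then

$$r(P(m))=\mathbb E\,d(\mathrm{Dec}(Y),x)\le r/2+n\Pr[Z>\delta_2n].$$

By Hoeffding's inequality,

$$\delta_2n\Pr[Z>\delta_2n]\le\sum_i\Pr[Y_i\ne x_i]\,\Pr[Z>\delta_2n\mid Y_i\neq x_i]\le re^{-cn}.$$

So $r(P(m))\le2r/3$ on $\mathcal B$. Let $Q$ be $P$ iterated a constant number of times, so that $r(Q(m))\le\eta r$. This gives $\|v\|_1\le2r$.

Define

$$g(m)=\sum_i\big(m_i+Q_i(m)-2m_iQ_i(m)\big).$$

With $e_i=|m_i-x_i|$ and $q_i=|Q_i(m)-x_i|$, the $i$th term equals $e_i+q_i(1-2e_i)$. Hence $|g-r|\le\eta r$ on $\mathcal B$.

Choose $\tau$ with $e^{-(1-\eta)\tau}\le\eta$. For a constant $\sigma\in(0,1)$ to be fixed below, put

$$T(m)=m+\sigma v(m),\qquad J=\lceil\tau/\sigma\rceil,\qquad \Phi(m)=\sigma\sum_{j=0}^{J-1}g(T^jm).$$

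This is a local polynomial. Since $r$ is affine,

$$(1-\sigma)r\le r(Tm)\le(1-\sigma(1-\eta))r .$$

Thus $T$ preserves $\mathcal B$, and $r(T^Jm)\le\eta r$. Summing geometric series gives

$$(1-\eta)^2r\le\Phi\le\frac{1+\eta}{1-\eta}\,r,$$

which implies the first inequality of the claim. The definition of $\Phi$ also telescopes:

$$\Phi(Tm)-\Phi(m)=\sigma\big(g(T^Jm)-g(m)\big)\le-\tfrac34\sigma r. \tag{2}$$

To pass to a derivative, we need a curvature bound that is independent of $\sigma$. By locality there is a constant $L$, independent of $\sigma$, such that on the cube and for all vectors $a$,

$$\|Dv\,a\|_p\le L\|a\|_p\quad(p=1,2),\qquad |Dg\,a|\le L\|a\|_1,$$

$$\|D^2v(a,a)\|_1\le L\|a\|_2^2,\qquad |D^2g(a,a)|\le L\|a\|_2^2 .$$

Let $z_j(\lambda)=T^j(m+\lambda v(m))$ for $0\le\lambda\le\sigma$. Then $z_0'=v(m)$, $z_0''=0$, and

$$\|z'_{j+1}\|_2\le(1+\sigma L)\|z_j'\|_2,\qquad \|z''_{j+1}\|_1\le(1+\sigma L)\|z_j''\|_1+\sigma L\|z_j'\|_2^2 .$$

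We have $\sigma J\le\tau+1$ and $\|v\|_2^2\le\|v\|_1\le2r$. So $\|z_j'\|_2^2$ and $\|z_j''\|_1$ are at most $Cr$ for $j\le J$, with $C$ independent of $\sigma$. The second derivative of $\Phi(m+\lambda v)$ is therefore at most $C'r$ in absolute value, with $C'$ independent of $\sigma$.

Taylor's theorem and (2) give $\nabla\Phi\cdot v\le-\frac34r+\frac12\sigma C'r$. Take $\sigma\le1/(2C')$. $\square$

## S3 Reproducing the gradient with pairwise interactions

For affine functions $a_k$, a quadratic $q$ and $h\in\{0,1\}^{N_h}$, write

$$F(m,h)=q(m)-\sum_kh_ka_k(m),\qquad X_k=\max(a_k,0)-h_ka_k\ge0 .$$

Thus $X_k$ is the energy released by updating hidden neuron $k$. We call $k$ *adjacent* to $i$ if $a_k$ depends on $m_i$.

**Claim 2.** *One can choose $F$ to be a local polynomial, with $N_h=O(n)$ and coefficients in a fixed finite set of rationals, so that no $a_k$ vanishes on $\{0,1\}^n$ and the following holds for a constant $\vartheta>0$. If $m\in[0,1]^n$ and $X_k<\vartheta$ for all $k$ adjacent to $i$, then $|\partial_iF(m,h)-\partial_i\Phi(m)|\le\eta$.*

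*Proof.* Drop the constant term of $\Phi$. Round its other coefficients to a fixed rational grid, changing each partial derivative by at most $\eta/2$. Apply the identity

$$m_{i_1}\cdots m_{i_p}=\frac1{2^pp!}\sum_{\xi\in\{\pm1\}^p}\xi_1\cdots\xi_p\,(\xi_1m_{i_1}+\dots+\xi_pm_{i_p})^p .$$

This writes the polynomial as a sum of $O(n)$ terms $f(u)$. Each $u\in[-p,p]$ is a nonzero integer linear form in $m$, and each $f$ comes from a fixed finite list of rational monomials. Each variable occurs in boundedly many terms.

Fix one term. Choose an integer $\Lambda$ so that $G(u)=\Lambda u-f'(u)$ satisfies $1\le G'\le2\Lambda$ on $[-p,p]$. Cut this range into intervals of length $\rho$, where $1/\rho$ is an integer. Let the $k$th interval have midpoint $u_k$, and let $w_k\in[\rho,2\Lambda\rho]$ be the increase of $G$ across it. Replace $f(u)$ by

$$\tfrac12\Lambda u^2-G(-p)u-\sum_kh_ka_k,\qquad a_k=w_k(u-u_k).$$

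No midpoint is an integer, so $a_k\neq0$ at binary points.

Suppose $h_k=\mathbf 1[u>u_k]$ for all $k$. Then $G(-p)+\sum_kh_kw_k$ is the value of $G$ at a point within $\rho/2$ of $u$. The $u$-derivative of the replacement is therefore within $\Lambda\rho$ of $f'(u)$.

If we know only that every $X_k<\vartheta:=\rho^2/2$, then $h_k$ can differ from this indicator only when $|u-u_k|<\rho/2$. That holds for at most one $k$, so the error is at most $3\Lambda\rho$. A sufficiently small constant $\rho$ proves the claim. $\square$

Put $X=\sum_kX_k$ and $F_0(m)=\min_hF(m,h)$, so that $F=F_0+X$. The segment from $x$ to $m$ splits into finitely many pieces, on each of which a single $h$ has $X=0$. Integrating Claim 2 along the segment, and using Claim 1, gives

$$|F_0(m)-F_0(x)-r(m)|\le4\eta\,r(m)\qquad(m\in\mathcal B). \tag{3}$$

## S4 The network: construction

Block $i$ consists of neurons $s_{i1},\dots,s_{ib}$. Define

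$$S_i=\sum_js_{ij},\qquad m_i=S_i/b,\qquad U_i=\sum_jj\,s_{ij}-\tfrac12S_i(S_i+1),\qquad U=\sum_iU_i .$$

Each $U_i$ is a nonnegative integer. It is zero exactly when the active neurons are the first $S_i$ in the block.

Fix a constant integer $\gamma>2\max|\partial_iF|$, where the maximum is over all $i$, $m\in[0,1]^n$ and $h$. The energy of the network is

$$E=F(m,h)+\frac\gamma b\,U .$$

This is quadratic in binary variables. After replacing each $s^2$ by $s$ and clearing denominators, it defines a sparse Hopfield network without self-connections. We analyze it in the scaling displayed above.

The constant $b$ is chosen last. We take it large enough that $N_h\le\min(\epsilon,\eta)\,bn$, that $|\partial_i^2F|\le2\eta b$, and that Claim 4 below holds.

Set $h(x)_k=\mathbf 1[a_k(x)>0]$, which is a local map, and let $\mathcal E=E-E(\hat x)$. By (3),

$$\big|\mathcal E-r-X-\gamma U/b\big|\le4\eta r\qquad(m\in\mathcal B). \tag{4}$$

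We also have

$$c\,d(s,\hat x)\le\mathcal E\le C\,d(s,\hat x)\qquad(m\in\mathcal B). \tag{5}$$

The upper bound follows from sparsity. For the lower bound, the blocks contain exactly $br$ errors. Each wrong hidden neuron has $X_k(x,h)=|a_k(x)|\ge c$, while $X(x,h)\le X(m,h)+Cr$. Now apply (4). In particular, $\hat x$ is stable.

For a function $G$ of the state, let $\mathcal LG$ be the sum, over all neurons, of the expected change in $G$ when that neuron is updated. One random step changes $G$ by $\mathcal LG/N$ in expectation. Let $\mathcal L_iG$ be the part of this sum that comes from block $i$.

**Claim 3.** *In every state,*

$$|\mathcal L_iS_i|\le1,\qquad \mathcal L_iU_i\le-U_i,\qquad \mathcal L_iE\le-\frac{\gamma}{2b}U_i .$$

*Proof.* Turning neuron $j$ on changes $U_i$ by $j-S_i-1$, and turning it off changes $U_i$ by $S_i-j$. Either flip changes $F$ by less than $\gamma/(2b)$. So a flip that raises $U_i$ is always refused. A flip that lowers $U_i$ by $\ell$ is always accepted, and lowers $E$ by at least $\gamma\ell/(2b)$.

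The flips that lower $U_i$ are those of inactive neurons with $j\le S_i$ and of active neurons with $j>S_i$. These two sets have the same size $\nu$, so their contributions to $\mathcal L_iS_i$ cancel. Their changes to $U_i$ sum to $-U_i-\nu$.

The only other flips that can be accepted turn neuron $S_i+1$ on or neuron $S_i$ off. They preserve $U_i$, and together contribute at most one to $|\mathcal L_iS_i|$. $\square$

## S5 The network: error-correcting dynamics

Let $\mathcal T$ be the set of states with $m\in\mathcal B$ and $\mathcal E\le(\beta+7\eta)n$. No update leaves $\mathcal T$. Indeed, energy never increases, and a state from which one flip exits $\mathcal B$ has $r>\delta_1n-1$. By (4), such a state has $\mathcal E>(\beta+16\eta)n-1$, so it is not in $\mathcal T$.

**Claim 4.** *Let $b$ be a large enough constant and $t_0=\lceil3\ln b\rceil$. If $d(s(0),\hat x)\le\beta N$, then $s(t_0)\in\mathcal T$ with probability at least $1-e^{-cN}$.*

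*Proof.* In this proof, $C$ does not depend on $b$. Suppose a function $\psi(m_i)$ has a derivative that is bounded by $C$ and is $C$-Lipschitz. Claim 3 and Taylor's theorem give

$$\mathcal L_i\psi\le \frac Cb+b\cdot\frac{C}{2b^2}\le\frac{2C}b .$$

Apply this to $Z=\|m-m(0)\|_2^2$ and $V=\sum_kX_k^2$. The latter qualifies because, for fixed $h_k$, $X_k$ is the positive part of an affine function. Updating hidden neuron $k$ sets $X_k$ to zero and changes no other term. Hence

$$\mathcal LZ\le Cn/b,\qquad \mathcal LV\le-V+Cn/b,\qquad \mathcal LU\le-U .$$

Initially $Z=0$, $V\le Cn$ and $U\le b^2n$.

A bound $\mathcal LG\le-\kappa G+A$, with $\kappa\in\{0,1\}$, gives the one-step recursion

$$G_{\ell+1}\le(1-\kappa/N)G_\ell+A/N+\xi_{\ell+1},$$

where the $\xi_\ell$ are martingale differences. For our three functions, they are bounded by a constant depending on $b$. Unroll the recursion over $t_0N=O(n)$ steps and apply Azuma's inequality with deviation $n/b$. With probability at least $1-e^{-cN}$, at time $t_0$ we have

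$$Z,\ V,\ U\le Ct_0n/b .$$

By Cauchy–Schwarz, $\|m-m(0)\|_1$ and $X$ are then at most $Cn\sqrt{t_0/b}$. For large $b$, this gives $\|m-m(0)\|_1\le\eta n$ and $X+\gamma U/b\le\eta n$.

Initially $r\le\beta N/b\le(\beta+\eta)n$. So at time $t_0$ we have $r\le(\beta+2\eta)n$, and (4) gives $\mathcal E\le(\beta+7\eta)n$. $\square$

**Claim 5.** *Whenever $m\in\mathcal B$, we have $\mathcal L\mathcal E\le-c\,\mathcal E$.*

*Proof.* Put $\Gamma=-\mathcal LE$ and $\Gamma_i=-\mathcal L_iE\ge0$. The hidden updates and Claim 3 give

$$\Gamma\ge X+\gamma U/(2b).$$

By (4), it remains to show that $r\le C\Gamma$.

Call $i$ *bad* if $U_i>0$ or some adjacent $k$ has $X_k\ge\vartheta$. There are at most $U+CX/\vartheta\le C\Gamma$ bad indices.

Take $v$ from Claim 1, and suppose that $i$ is not bad and $v_i\ne0$. Since $m_i+v_i\in[0,1]$, a single flip moves $m_i$ by $\operatorname{sgn}(v_i)/b$ while keeping $U_i=0$. By Claim 2 and the bound on $\partial_i^2F$, this flip changes $E$ by at most $(\operatorname{sgn}(v_i)\partial_i\Phi+2\eta)/b$. As $|v_i|\le1$,

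$$b\Gamma_i\ge|v_i|\,b\Gamma_i\ge-v_i\partial_i\Phi-2\eta|v_i| .$$

This also holds when $v_i=0$. Sum over the indices that are not bad. Since $\partial_i\Phi$ is bounded, Claim 1 gives

$$b\Gamma\ge r/2-4\eta r-C\Gamma .$$

As $4\eta\le1/10$, we get $r\le C\Gamma$. $\square$

*Proof of Theorem 1, (a) implies (b).* From any state in $\mathcal T$, Claim 5 shows that the expectation of $\mathcal E$ shrinks by a factor $e^{-c}$ per sweep. Let $d_0=d(s(0),\hat x)$.

If $d_0\le c_1N$ for a small enough constant $c_1$, then $s(0)\in\mathcal T$, and (5) gives (1).

If $c_1N<d_0\le\beta N$, then Claim 4 and (5) give, for $t\ge t_0$,

$$\mathbb E\,d(s(t),\hat x)\le Ne^{-cN}+CNe^{-c(t-t_0)} .$$

For $t<t_0$ the distance is at most $N$. Since $N<d_0/c_1$, (1) follows. $\square$

## S6 From networks to local decoders

*Proof of Theorem 1, (b) implies (a).* Given $\beta<\delta$, choose $\beta'\in(\beta,\delta)$. Take networks with hidden fraction $\beta'-\beta$ that recall from radius $\beta'$. Let $\Delta$ bound their degrees.

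From an input $y$, form the state $\hat y$ by repeating each bit and appending $h(y)$. If $d(y,x)\le\beta n$, then $d(\hat y,\hat x)\le\beta'N$. By locality of $h$, we also have $d(\hat y,\hat x)\le C\,d(y,x)$.

Run the network for a constant number $t$ of sweeps, and read the first neuron of each block. By (1), we can choose $t$ so that the result has at most $d(y,x)/4$ errors in expectation.

Let $A_i$ be the event that some walk of $R$ neurons, starting at the neuron read in block $i$, is updated at decreasing times during the run. This event depends only on the update order, and

$$\Pr[A_i]\le\Delta^R\binom{tN}{R}N^{-R}\le\frac{(\Delta t)^R}{R!}\le\frac14$$

for a large constant $R$. Outside $A_i$, the value read depends only on the random choices and on the initial states within graph distance $R$.

Output that value outside $A_i$, and output $y_i$ on $A_i$. This map is local. The events $A_i$ add at most $d(y,x)/4$ expected errors, so it is a decoder of radius $\beta$. $\square$

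*Proof of Corollary 1.* Take a local decoder of radius $\beta$. Let $I_i$ consist of $i$ and the inputs used by output $i$. For each $i$, include as rows of $H$ all parity checks of $\mathcal C$ supported in $I_i$. The row and column weights are bounded.

If $e$ satisfies all checks in $I_i$, then it agrees on $I_i$ with a codeword. The decoder fixes codewords with probability one, so it leaves $e_i$ unchanged. When $|e|\le\beta n$, the decoder must change at least $|e|/2$ bits in expectation, because $0\in\mathcal C$. Hence $|He|\ge|e|/2$. $\square$

## S7 Local decoders near the Plotkin limit

*Proof of Corollary 2.* We start from an expander code [3]. For suitable constants $z$ and $\rho\in(0,1)$, there are bounded-degree bipartite graphs with $k$ bits of degree $z$ and $k/2$ parity checks, in which every set $S$ of at most $2\rho k$ bits has at least $\frac{15}{16}z|S|$ neighbors. The code has rate at least $1/2$.

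In one round, flip every bit that has more than $z/2$ violated checks. Let the error set $S$ have size at most $\rho k$.

- At most $z|S|/8$ edges from $S$ enter checks that meet $S$ more than once. So at most $|S|/4$ errors survive.
- Any set $S'$ of newly created errors with $|S'|\le|S|$ satisfies $\frac{15}{16}z(|S|+|S'|)\le z|S|+\frac z2|S'|$. So at most $|S|/7$ errors are created.

Each round therefore at least halves the errors.

We now amplify as in [4, 5]. Fix $\beta<\beta'<1/4$. Take an $\ell$-regular bipartite graph on $k+k$ vertices whose normalized second singular value $\mu$ satisfies $\mu^2\le\rho(1/4-\beta')^2$. Such graphs exist with $\ell$ constant. Put the bits of the expander codeword on the left. At each right vertex $B$, store all $2^\ell$ parities of its $\ell$ neighbors. This inner Hadamard code has relative distance $1/2$. The stored strings form a code of length $n=2^\ell k$ and positive rate.

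Let $e_B$ be the fraction of errors at $B$, with mean $\bar e\le\beta'$. For each left vertex and each candidate value of its bit, sum over neighboring $B$ the relative distance from the received string to the nearest inner codeword consistent with that value. Choose the value with the smaller sum.

The true value scores at most $\sum e_B$, and the false one at least $\sum(1/2-e_B)$. So a mistake requires the neighboring $e_B$ to average at least $1/4$. By the spectral bound, the number of mistakes is at most

$$\frac{\mu^2\sum_B(e_B-\bar e)^2}{(1/4-\beta')^2}\le\rho k\bar e .$$

Apply $j$ rounds of flipping, where $2^j\ge2\ell$, and re-encode. At most $2^{-j}\rho k\bar e\cdot\ell2^\ell\le\bar en/2$ errors remain. This is a local decoder of radius $\beta'$, and hence of every smaller radius. Apply Theorem 1 with $\delta=\beta'$. $\square$

## S8 The barrier for worst-case update orders

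In this section states lie in $\{\pm1\}^N$. The input to neuron $i$ is $\varphi_i(y)=w_i\cdot y+\theta_i$, where $w_{ii}=0$. We write $\langle u,v\rangle=u\cdot v/N$.

Suppose Theorem 2 is false. Then there is a sequence of counterexamples with $c\to0$ and $|\mathcal M|\to\infty$, and so $N\to\infty$. All limits refer to this sequence. The *ball* of a memory is the Hamming ball of radius $(1/4-c)N$ around it.

### S8.1 The memories are nearly orthogonal

The balls are disjoint, since a common point would satisfy the theorem at time zero. So distinct memories have $\langle x,x'\rangle\le o(1)$, uniformly.

For independent uniform $x,x'\in\mathcal M$, we also have $\mathbb E\langle x,x'\rangle=\|\mathbb Ex\|_2^2/N\ge0$. It follows that

$$\mathbb E|\langle x,x'\rangle|\to0,\qquad \|\mathbb Ex\|_2^2=o(N).$$

Bounding the operator norm of $\mathbb E\,xx^{\mathsf T}$ by its Frobenius norm gives

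$$\sup_{u\in[-1,1]^N}\mathbb E\langle u,x\rangle^2\le\big(\mathbb E\langle x,x'\rangle^2\big)^{1/2}\to0. \tag{6}$$

The set $B=\{j:|\mathbb Ex_j|>1/2\}$ has size $o(N)$. A neuron outside $B$ takes both values among the stable states, so its weight vector is nonzero.

### S8.2 Normalizing the weights

Multiplying $\varphi_i$ by a positive number does not change the dynamics. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**Claim 6.** *After rescaling, there is a correlation matrix $\Sigma^*$ with $w_i^{\mathsf T}\Sigma^*w_i=1$ for all $i\notin B$, and there are $\lambda_j\ge0$ with $\sum_j\lambda_j\le N$ such that*

$$\sum_{i\notin B}(w_i\cdot u)^2\le\sum_j\lambda_ju_j^2\qquad\text{for all }u\in\mathbb R^N. \tag{7}$$

*Proof.* Let $\Sigma^*$ maximize $\sum_{i\notin B}\log(w_i^{\mathsf T}\Sigma w_i)$ over the compact convex set of correlation matrices. The objective is finite at the identity, so each $w_i^{\mathsf T}\Sigma^*w_i$ is positive. Rescale these to one.

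Put $G=\sum_{i\notin B}w_iw_i^{\mathsf T}$. First-order optimality gives $\operatorname{tr}(G\Sigma)\le N$ for every correlation matrix $\Sigma$. The identity is strictly feasible, so semidefinite duality gives

$$\max_\Sigma\operatorname{tr}(G\Sigma)=\min\Big\{\sum_j\lambda_j:\ G\preceq\operatorname{diag}(\lambda)\Big\}.$$

A minimizer satisfies (7). $\square$

Taking traces also gives $\sum_{i\notin B}\|w_i\|_2^2\le N$.

### S8.3 Inputs vanish midway between two memories

We call numbers $(z_i)_{i\in D}$ *negligible on $D$* if, for each fixed $a>0$, only $o(N)$ of them exceed $a$ in absolute value.

**Claim 7.** *Let $x,x'\in\mathcal M$ satisfy $\langle x,x'\rangle\to0$, and put $D=\{i\notin B:x_i\ne x_i'\}$. Let $u\in[-\frac12,\frac12]^N$ be supported on $D\cup B$, with $\langle u,x\rangle\to0$. Then $(w_i\cdot u)$ is negligible on $D$.*

*Proof.* Let $m$ equal $u$ on $D\cup B$ and $x$ elsewhere. Both $\langle m,x\rangle$ and $\langle m,x'\rangle$ tend to $1/2$. Let $Y$ have independent $\pm1$ coordinates with mean $m$. With probability tending to one, $Y$ lies within $(1/4+o(1))N$ of both memories.

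We first show that $\varphi_i(Y)\to0$ in probability for uniform $i\in D$. Suppose not. Pass to a subsequence, exchanging $x$ and $x'$ if necessary. Then for some fixed $0<a\le1/16$, the expected number of $i\in D$ with $x_i'\varphi_i(Y)\ge a$ is at least $16aN$.

Because $w_{ii}=0$, the coordinate $Y_i$ is independent of $\varphi_i(Y)$. It equals $x_i$ with probability at least $1/4$. So there is a state $y$, within $(1/4+o(1))N$ of both memories, for which

$$R=\{i\in D:\ y_i=x_i,\ x_i'\varphi_i(y)\ge a\}$$

has at least $3aN$ elements.

Call neuron $j$ *light* if $\lambda_j\le1/a$. All but at most $aN$ neurons are light. Put $\kappa=a^4/8$. By (7), flipping any set of at most $2\kappa N$ light neurons changes at most $8\kappa N/a^3=aN$ of the inputs outside $B$ by $a$ or more. After any such flips, at least

$$3aN-aN-aN-2\kappa N\ge aN/2$$

neurons of $R$ are light, unflipped, and strictly driven toward $x'$.

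Obtain an initial state in the ball of $x$ by resetting $o(N)$ light coordinates of $y$ to their values in $x$. Enough such coordinates exist because $a\le1/16$. With probability at least $(a/2)^{\kappa N}\ge2^{-N}$, each of the first $\lfloor\kappa N\rfloor$ updates selects a light, unflipped neuron of $R$ that is driven toward $x'$.

The state then lies within $(1/4-\kappa+o(1))N$ of $x'$, and so in its ball. This contradicts the choice of the networks as counterexamples. Hence $\varphi_i(Y)\to0$ in probability.

We now pass from $Y$ to its mean. Fix $a>0$ and let $\pi_i=\Pr[|\varphi_i(Y)|>a]$, so that $\sum_{i\in D}\pi_i=o(N)$. The variable $\varphi_i(Y)-\varphi_i(m)$ has mean zero and variance at most $\|w_i\|_2^2$. Split its expectation over the event $|\varphi_i(Y)|>a$ and its complement, and apply Cauchy–Schwarz to the first part. This gives

$$|\varphi_i(m)|\le a+2\|w_i\|_2\sqrt{\pi_i}\qquad\text{whenever }\pi_i\le1/2 .$$

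Also $\sum_{i\in D}\|w_i\|_2\sqrt{\pi_i}=o(N)$, again by Cauchy–Schwarz. So $(\varphi_i(m))$ is negligible on $D$. Apply the same conclusion with $u=0$ and subtract. $\square$

Claim 7 holds for every sequence of choices of $x,x',u$. It therefore holds in probability for random choices whose two overlaps tend to zero in probability.

### S8.4 Combining many pairs of memories

*Proof of Theorem 2.* Let $g$ be a centered Gaussian vector with covariance $\Sigma^*$. Each $g_j$ is standard normal, and so is $w_i\cdot g$ for each $i\notin B$. Clip the coordinates of $g$ to $[-K,K]$ to obtain $\tilde g$. Choose the constant $K$ so that $\mathbb E(g_j-\tilde g_j)^2\le1/100$.

Independently, draw uniform memories $x^1,\dots,x^L$, where $L$ is a constant with $2(3/4)^L\le1/100$. Let $A$ be the set of $j\notin B$ at which they all agree. Each $j$ belongs to $A$ with probability at most $1/100$.

Let $g'$ be zero on $A$ and equal to $\tilde g$ elsewhere. Then $\mathbb E(g_j-g_j')^2\le1/50$, and (7) gives

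$$\mathbb E\sum_{i\notin B}\big(w_i\cdot(g-g')\big)^2\le N/50. \tag{8}$$

Partition the neurons outside $A\cup B$ into classes according to the pattern $(x^1_j,\dots,x^L_j)$, taken up to overall sign. Each class splits $\{1,\dots,L\}$ into two nonempty parts.

For any two classes $I,J$, possibly equal, some pair $k,l$ is separated by both splits. To see this, take a pair separated by the first split. If the second does not separate it, take a third index on the other side of the second split. The first split separates this index from one member of the pair. Thus $x^k$ and $x^l$ differ throughout $I\cup J$.

Outside $B$, the coordinate $\mathbf 1_J(j)\,x^k_j$ is a fixed odd function of $(x^1_j,\dots,x^L_j)$. Its Fourier expansion is a bounded linear combination of products of nonempty sets of these variables. For each product, condition on $g$ and on all factors but one, and apply (6). This shows that $\langle\tilde g\mathbf 1_J,x^k\rangle\to0$ in probability.

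Claim 7 now applies to the pair $x^k,x^l$, with $u=\tilde g\mathbf 1_J/(2K)$ and also with $u=\tilde g\mathbf 1_B/(2K)$. In both cases $(w_i\cdot u)$ is negligible on $I$, in probability. There are boundedly many classes, and

$$g'=\tilde g\mathbf 1_B+\sum_J\tilde g\mathbf 1_J .$$

So $(w_i\cdot g')$ is negligible outside $A\cup B$, in probability.

Apply Markov's inequality to (8) at level $0.4$. The expected number of $i\notin B$ with $|w_i\cdot g|>1/2$ is then at most

$$\frac N{100}+\frac{N}{50\,(0.4)^2}+o(N)<\frac N5 .$$

But each $w_i\cdot g$ is standard normal, so this expectation exceeds $N/2$ for large $N$. This contradiction proves the first assertion.

The crossing has positive probability, so some finite sequence of updates produces it. Continue that sequence by updating all neurons cyclically. Recovery under every order would require the resulting trajectory to converge both to $x$ and to $x'$, which proves the second assertion. $\square$
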